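# Optimal End-to-end Delay in Two Hop Relay MANETs with Limited Buffer: A Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay formulas for buffer-limited two-hop relay MANETs describe particular routing algorithms and leave open how small the delay can be. We answer this question asymptotically for a cell-partitioned network of $n$ nodes with constant density, i.i.d. mobility, single-cell transmission range, paired Bernoulli traffic and relay buffers of fixed size $B$. Every uncoded two-hop policy is allowed, including packet replication, and control messages are free. Let $x$ be the input rate divided by the probability that two given nodes can communicate in a slot. The minimum mean delay is $\Theta(\sqrt n)$ for fixed $0<x<B$, $\Theta(n^{2/3})$ at $x=B$, and $\Theta(n)$ for fixed $B<x<B+\frac12$. We determine its leading constant in the last range, and also when $x\to B$ at any speed, where it is governed by a cubic equation. The lower bounds hold for a controller that sees the whole network. They are matched by a distributed algorithm whose handshakes carry polylogarithmically many bits with high probability. At every fixed load supported by the handshake algorithm of Liu, Xu and Jiang, its delay exceeds the optimum by a factor $\Omega(\sqrt n)$.

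## I. Introduction

In a two-hop relay mobile ad hoc network (MANET), a packet reaches its destination either directly or through one relay [1]. Liu, Xu and Jiang [2] studied such a network in which each node has an unlimited queue for its own packets and $B$ places for those of all other flows. They analyzed the end-to-end delay of a handshake-based algorithm, H2HR, which keeps one copy of each packet and cancels transmissions to full relays. The analysis was extended to other access and mobility models in [3], and to limited source buffers in [4]. For fixed $B$, the throughput of H2HR is of order $1/n$ and its delay is at least of order $n$.

For unlimited buffers, Neely and Modiano [5] proved that two-hop delay is $\Omega(\sqrt n)$ and attained this order by replication. Their general tradeoff $\mathbf D/\lambda=\Omega(n)$ gives nothing further at rates $\lambda=\Theta(1/n)$. The effect of finite storage on throughput was studied in [6]. Replacement rules that favor packets with few copies appear in [7], [8], and load-dependent replication appears in [9]. However, to our knowledge, no earlier result determines the minimum delay with bounded relay buffers, or gives a lower bound that detects the effect found here.

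That effect has a simple explanation. Let $\sigma$ be the probability that two given nodes can communicate in a slot, and write $\lambda=x\sigma$. Suppose that $N$ packets share the $Bn$ relay places equally, apart from a small number $H$ of unused ones. Each delivery makes about $Bn/N$ copies useless, so places are vacated at rate $\sigma(Bn)^2/N$. Only sources can refill them, which they do at rate $\sigma NH$. Carrying the traffic requires $nx=Bn-H+N$. Together these relations give

$$N-\frac{B^2n^2}{N^2}=n(x-B).\tag{1}$$

We prove that no policy beats this calculation and that a distributed one attains it. In the model of Section II, with $B$ fixed and $n\to\infty$, our contributions are as follows.

- When $x\to B$, the minimum mean number of undelivered packets is asymptotic to the positive root of (1). In particular, it is $(1+o(1))(Bn)^{2/3}$ at $x=B$.
- For fixed $0<x<B$, the minimum delay is $\Theta(\sqrt n)$. This range contains every load that H2HR supports.
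- For fixed $B<x<B+\frac12$, the minimum delay is linear in $n$ with an explicit coefficient. The coefficient grows only logarithmically as $x$ approaches $B+\frac12$, beyond which no policy has finite delay.

The coefficient in the last result comes from the invariant state that Tsitsiklis and Xu [10] found for queues assisted by a central server. We show that replication makes the relays act as such a server. Our algorithm also uses the known device of flooding acknowledgments to erase copies [11].

Section II gives the model and the algorithm. Section III analyzes the packet delivery processes, and Section IV derives the optimal delay. Section V evaluates the formulas, and Section VI concludes.

## II. Preliminaries

### A. System Models

*Network model:* We use the model of [2] with range parameter $\nu=1$, the value in its simulations. In each slot, each of the $n$ nodes independently chooses one of $m^2$ cells uniformly at random.

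*Traffic model:* The nodes form $n/2$ pairs, and each node sends to its *partner*. At the end of each slot, each node independently generates a packet with probability $\lambda$.

*Buffer constraint:* A node has unlimited space for its own flows and $B\ge1$ places for packets of other flows. Control messages consume neither these places nor transmission opportunities.

### B. Transmission Scheduling and Routing Policies

A fixed schedule, such as the group-based schedule of [2], activates $K$ cells per slot. Each active cell can carry one packet from one of its nodes to another. Two nodes *meet* if they are in the same active cell, which has probability $\sigma=K/m^4$.

A *two-hop policy* may copy, forward and discard uncoded packets, provided that relays receive packets only from their sources. It may be randomized, and may use the entire history and all current positions.

Put $\kappa=n\sigma$ and $x=\lambda/\sigma$. Throughout, $B$ is fixed and, as $n\to\infty$,

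$$n/m^2\to d\in(0,\infty),\qquad K/m^2\to a\in(0,1],\qquad x\to x_\infty\in(0,B+\tfrac12).$$

Thus $\kappa$ and $n\lambda$ tend to positive constants.

### C. Push-out Two Hop Relay Routing Algorithm

Our algorithm, P2HR, has parameters $M>0$, $\eta\in(0,\frac1{20}]$, an integer $k\ge0$ and $\theta\in(0,1]$. They are chosen in Section IV from $n$, $B$, $\sigma$ and $\lambda$. Nodes share a clock. Time is divided into *epochs* of $T=n^6$ slots, and $\tau=\lceil\log^2n\rceil$.

*Notices:* A node issues a time-stamped notice when it generates a packet, and when it first receives a relay-class packet (defined below) as its destination. Nodes that meet exchange their pending notices. A notice takes effect, at the nodes that have it, at the end of the $\tau$-th slot after it was issued. When a generation notice takes effect, the packet is put in the direct class or the relay class.

*Direct class:* Each pair has a queue of length $q\le k$, whose packets stay at their sources. A packet is eligible for it if it is the only packet of the pair classified in that slot and the partners do not meet in that slot. An eligible packet joins with probability $1$ if $q<k-1$, with probability $\theta$ if $q=k-1$, and never if $q=k$. The coin is included in the notice, so both partners can track $q$.

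Whenever the partners meet and $q>0$, the oldest packet leaves this queue. If the cell does not carry it, it enters the relay class.

*Relay class:* All other packets enter a first-in-first-out list at their source. A source with a nonempty list is *busy*, and the head of its list is *current*. Only current packets are transmitted. A listed packet is *live* until it is delivered and *stale* afterwards. When its delivery notice takes effect, it is erased from the list and from all relays.

We say that $i$ *can copy to* $j$ if $i$ is busy, $j$ is neither $i$ nor its partner, and $j$ does not store the current packet of $i$.

*Residual class:* At the end of an epoch, relay buffers and notices are cleared. All other packets still held by their sources move to a residual queue, one per pair.

**Algorithm 1: P2HR in an active cell**

1. With probability $1/n$, reserve the cell. If it contains exactly one pair of partners, deliver a residual packet of that pair, if there is one. In either case, stop.
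2. If some pair in the cell has a nonempty direct queue, serve one such pair and stop.
3. If some node in the cell holds a live current packet whose destination is in the cell, perform a uniformly chosen such delivery and stop.
4. With probability $\eta$, *mix* and stop: draw a uniform ordered pair $(i,j)$ of distinct nodes in the cell, if there is one. If $i$ can copy to $j$, overwrite a uniformly chosen place of $j$ with the current packet of $i$.
5. Otherwise *fill*: among the pairs $(i,j)$ in the cell such that $i$ can copy to $j$ and $j$ has an empty place, choose one uniformly, if there is one, and copy into an empty place.

In addition, each relay copy present at the start of a slot is independently discarded at its end with probability $\eta\kappa/M$. A source keeps each packet until it learns of its delivery, so no packet is lost.

### D. Basic Definitions

**End-to-end delay:** Let $N_t$ be the number of undelivered packets at the start of slot $t$, starting from an empty network. Following Little's law, define

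$$\bar N=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E N_s,\qquad \mathbf D=\frac{\bar N}{n\lambda}.$$

Let $\bar N^*$ and $\mathbf D^*$ be their infima over all two-hop policies.

**Holes:** Let $h_j$ be $B$ minus the number of distinct undelivered packets in the relay buffer of node $j$. The number of holes is $H=\sum_jh_j$.

**Overwhelming probability:** An event holds *w.o.p.* if it fails with probability $n^{-\omega(1)}$. Our estimates are uniform, so polynomially many such events hold together w.o.p. Constants may depend on $B,d,a,x_\infty$ and $\eta$. One-slot probabilities and expectations are conditional on the history $\mathcal F_t$ at the start of the slot.

## III. Analysis of the Packet Delivery Processes

### A. Some Basic Probabilities

Transmissions in one slot use disjoint node pairs, and disjoint node pairs meet independently. Hence, if $\mathcal E$ is a set of node pairs determined by $\mathcal F_t$ and $X$ of them carry transmissions, then

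$$\mathbb E\binom X\ell\le\frac{(\sigma|\mathcal E|)^\ell}{\ell!},\qquad\text{and so}\quad X\le(\sigma|\mathcal E|+1)\log n\quad\text{w.o.p.}\tag{2}$$

At most $(B+1)n$ node pairs can carry a delivery. The number of deliveries in a slot therefore has bounded second moment and is $O(\log n)$ w.o.p.

We also use a standard type of drift estimate.

**Lemma 1.** Let $X_t$ be adapted, let $\mathcal G_t\in\mathcal F_t$, and let $1/n\le\delta\le J$. Suppose that on $\mathcal G_t$:

- if $X_t<b$, then $X_{t+1}\le b+J$ w.o.p.;
- if $X_t\ge b$, then $X_{t+1}-X_t\le\xi_t$, where $|\xi_t|\le n^2$, $\mathbb E\xi_t\le-\delta$, and $|\xi_t|\le J$ w.o.p.

Then w.o.p., for all $s\le t\le T$ such that $\mathcal G_s,\dots,\mathcal G_{t-1}$ hold,

$$X_t\le\max\{b,\;X_s-\delta(t-s)/2\}+2J^2\delta^{-1}\log^2n.$$

*Proof.* Set $\xi_t=-\delta$ where it is not yet defined, and truncate it to $[-J,J]$. W.o.p. the truncation changes no term, and the truncated means are at most $-3\delta/4$. By Azuma's inequality, the sum over an interval of length $\ell$ exceeds $-\delta\ell/2+J^2\delta^{-1}\log^2n$ with probability at most $e^{-(\log^2n)/8}$. Take a union bound over intervals. Apply the estimate from time $s$, or from just after the last time in $[s,t)$ at which $X<b$. ∎

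### B. Delivery Processes under an Arbitrary Policy

Fix a policy with $\bar N<\infty$. There is a sequence of horizons along which $\mathbb EN_t$ is bounded. Pass to a subsequence along which all the time averages of expectations used below converge, and denote their limits by $\langle\cdot\rangle$. Then $\langle N\rangle\le\bar N$. Every quantity that is bounded, or bounded by $N$, has average drift zero. In particular, deliveries occur at average rate $n\lambda$.

Let $S_j$ be the number of pairs with at least $j$ undelivered packets.

**Lemma 2.** We have $\langle S_1\rangle\ge n(x-B)$ and, for $j\ge2$,

$$\langle S_j\rangle\ge2x\big(\langle S_{j-1}\rangle-n\lambda\big)-Bn.$$

*Proof.* Consider $V_j=\sum_{i\ge j}S_i$. Direct deliveries reduce it by at most $\sigma S_j$ in expectation, and relay deliveries by at most $\sigma Bn$. Arrivals raise $V_1$ at rate $n\lambda$. For $j\ge2$, they raise $V_j$ at rate $2\lambda$ for each pair that has at least $j-1$ packets after the transmissions. The number of these pairs is at least $S_{j-1}$ minus the number of deliveries. Average and divide by $\sigma$. ∎

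Since $S_1\le n/2$, finite delay requires $x\le B+\frac12$. The next lemma is the main lower bound.

**Lemma 3.** If $\bar N=o(n)$, then

$$\bar N^2\big(\bar N+n(B-x)\big)\ge\big(x^3/B-o(1)\big)n^2.$$

*Proof.* Let $R_p$ be the number of relays storing the undelivered packet $p$. Let $\mathcal D$ be the set of packets first delivered in this slot by a relay. Write $\mathbb P(p\in\mathcal D)=\sigma u_p$ and $U=\sum_pu_p$. Then $u_p\le R_p$, so $U\le Bn-H$. Direct deliveries occur at rate at most $\sigma N$. Therefore

$$\langle U\rangle\ge nx-\bar N,\qquad\langle H\rangle\le\bar N+n(B-x).\tag{3}$$

We track the bounded potential $\psi(H)=\sum_{i=1}^H1/i$.

*Filling holes.* Let $f$ be the number of nodes that have a hole and receive a relay copy of an undelivered packet in this slot. If $\ell$ given nodes all receive such copies, they occupy distinct active cells. Each of these cells contains a further node that is the source of an undelivered packet, and there are at most $N$ such sources.

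When balls are placed independently, the probability that several given bins are all occupied is at most the product of the individual probabilities [12]. Consequently

$$\mathbb E\binom f\ell\le\binom H\ell\pi^\ell,\qquad\pi=\frac K{m^2}\Big(1-(1-m^{-2})^N\Big).$$

We use the identity

$$\psi(H)-\psi(H-f)=\sum_{\ell=1}^f\frac1\ell\binom f\ell\Big/\binom H\ell,$$

which follows by induction on $f$ from $\sum_{j=0}^{i}\binom ij/\binom hj=(h+1)/(h+1-i)$. Together with the inequality $1-\alpha+\alpha y\ge y^\alpha$ for $\alpha\in[0,1]$, it gives

$$\mathbb E[\psi(H)-\psi(H-f)]\le-\log(1-\pi)\le\frac{m^2}{m^2-1}\,\sigma N.\tag{4}$$

*Creating holes.* Suppose $1\le N\le n$, and put $b=\lceil2Bn/N\rceil$. For each $p$, designate $\min(R_p,b)$ of its relays. Let $Y$ count the pairs $(p,j)$ such that $p\in\mathcal D$, $j$ is designated for $p$, and $j$ receives no relay copy of an undelivered packet in this slot. For other values of $N$, put $Y=0$.

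Counting node by node shows that the next value of $H$ is at least $H-f+Y$. Moreover, $\psi(H-f+Y)-\psi(H-f)\ge Y/(H+Y)$, where $0/0=0$. Put $G=\mathbb E[Y/(H+Y)]$. Since $\psi(H)$ has average drift zero, (4) gives

$$\langle G\rangle\le(1+o(1))\sigma\bar N.\tag{5}$$

Again let $1\le N\le n$. With $\bar u=U/N\le b/2$, we have $u\min(u,b)\ge2\bar uu-\bar u^2$ for all $u\ge0$. Thus $\sum_pu_p\min(R_p,b)\ge U^2/N$.

The event that $p\in\mathcal D$ and a given relay receives a copy needs two disjoint meetings, so its probability is at most $\sigma^2R_pN$. Also $Y\le b|\mathcal D|$. It follows that

$$\mathbb EY\ge\sigma U^2/N-b\sigma^2BnN\ge\sigma U^2/N-C,\qquad\mathbb EY^2\le Cn^2/N^2.$$

For every $z>0$ we have $Y/(H+Y)\ge(Y-Y^2/z)/(H+z)$. Taking $z=wn/N$, for a constant $w>0$, yields

$$\sigma U^2\le G\,(NH+wn)+C(N+n/w).\tag{6}$$

This inequality is immediate if $N=0$ or $N>n$, so it holds in every state.

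*Averaging.* Choose $w=\sqrt{n/\bar N}$. Divide (6) by $\sigma$, take cube roots, and average. Hölder's inequality and (5) give

$$\langle U^{2/3}\rangle\le(1+o(1))\big(\bar N^2\langle H\rangle\big)^{1/3}+o(n^{2/3}).$$

Since $U\le Bn$, the left side is at least $\langle U\rangle/(Bn)^{1/3}$. Now apply (3). ∎

### C. Delivery Processes in the Relay Class of P2HR

Fix an epoch. Assume that

$$M/\sqrt n\to\infty,\qquad M\le2n^{0.7},$$

and put $r=n/M$. Then $r\ge n^{0.3}/2$ and $r=o(M)$.

Imagine drawing a uniform ordered pair of distinct nodes in every active cell that has one. By symmetry, each ordered pair is drawn with the same probability $\gamma=\Theta(1/n)$.

Suppose that $i$ nodes know a notice. The drawn pairs alone inform at most $\min(i,n-i)$ new nodes, and at least $\gamma i(n-i)$ in expectation. Hence, with probability at least $c$, at least $c\min(i,n-i)$ new nodes are informed. It takes $O(\log n)$ such slots to inform everyone. So w.o.p. every notice that is due to take effect in the epoch reaches all nodes in time. W.o.p. only $O(\log^3n)$ notices, of $O(\log n)$ bits each, are pending at once.

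We may therefore analyze the *ideal system* in which notices always arrive in time. In that system, we include a packet in $\mathcal F_t$ only once it is classified. Write:

- $Z$ for the number of live relay-class packets;
- $R_i$ for the number of relay copies of the current packet of source $i$, and $R=\max_iR_i$;
- $\Lambda_t$ for the conditional mean number of *entries* into the relay class in slot $t$.

We record three elementary facts.

**Entries.** Each entry is caused by a classification or a meeting of partners, and these events are independent. A given pair has an entry with probability $O(1/n)$, and more than one with probability $O(n^{-2})$. W.o.p., any $\ell$ consecutive slots contain at most $C\ell+\log^2n$ entries, and no node has more than $\log n$ entries within $n^{0.9}$ slots.

**Contention.** Let $\Gamma$ be the graph that joins all partners and joins each relay to the destinations of its live copies. It has at most $(B+1)n$ edges and maximum degree at most $R+B+1$. Given that $i$ and $j$ meet, their cell contains an edge of $\Gamma$ other than $\{i,j\}$ with probability $O((R+1)/n)$.

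**Related nodes.** Call two nodes *related* if they coincide, are partners, or one stores a copy whose source or destination is the other. Each node is related to $O(R+1)$ nodes. A product set $\mathcal I\times\mathcal J$ contains $O(|\mathcal I|+|\mathcal J|)$ related pairs. If $i$ is busy and unrelated to $j$, the contention bound gives

$$\mathbb P(i\text{ copies to }j\text{ by mixing})=\eta\gamma\big(1-O((R+1)/n)\big).\tag{7}$$

For any $i,j$, this probability is at most $\eta\gamma$.

Call two copies *mutual* if each is stored at the destination of the other. Let $t_1$ be the first time at which $Z>(1+\eta)M$, or the end of the epoch if there is none.

**Lemma 4.** W.o.p., at all times before $t_1$:

1. at most $\log^4n$ packets are stale, and $R=O(M)$;
2. at least $Z-o(M)$ pairs have a live current packet;
3. there are $o(M)$ couples of mutual copies.

*Proof.* A stale packet was delivered in the last $\tau$ slots, so (2) bounds their number. In particular, at most $3M$ packets are listed before $t_1$.

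Each $R_i$ rises by at most one per slot. If $R_i\ge b=\lceil2M/(\eta\kappa)\rceil$, designate $b$ copies. The mean number of them discarded is at least $2$ and is $O(1)$. Lemma 1 with $\delta=1$ and $J=\log^2n$ proves part 1.

Next we bound lifetimes. While the current packet of $i$ is live, it gains a copy with probability $\Omega(1)$, by (7). Among any $O(n^{1/4})$ of its copies, the mean number overwritten or discarded is $O(n^{1/4}(\sigma M+1/M))=o(1)$. Apply Lemma 1 to $-R_i$, with $b=-n^{1/4}$, constant $\delta$ and $J=\log^2n$. After $O(n^{1/4})$ slots, the packet has at least $n^{1/4}/2$ copies for as long as it stays live.

It is then delivered with probability $\Omega(n^{-3/4})$ per slot. Indeed, each holder meets the destination alone with probability $\Omega(\sigma)$, and at most two deliveries then compete. So w.o.p. no packet is current for $n^{0.8}$ slots. By the bound on entries at one node, no source is continuously busy for $n^{0.9}$ slots. Thus every listed packet entered, and every copy was made, in the last $n^{0.9}$ slots.

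Call an entry a *collision* if another packet of its pair is already listed or enters in the same slot. All listed packets of a pair except the earliest are collisions, and the earliest is current. The deficit in part 2 is therefore at most the number of collisions in the last $n^{0.9}$ slots. The mean number per slot is $O(M/n)$.

A mutual couple is created either by one transmission, chosen from at most $3BM$ possibilities, or by two simultaneous transmissions, chosen from at most $9M^2$ possibilities. The mean number created per slot is $O(\sigma M+\sigma^2M^2)=O(M/n)$.

Both per-slot counts are $O(\log^2n)$ w.o.p. For mutual couples this follows from the argument for (2), since different couples use different transmissions. By Azuma's inequality, both totals over any $n^{0.9}$ slots are w.o.p. $O(Mn^{-0.1}+n^{0.45}\log^3n)=o(M)$. ∎

**Proposition 1.** Put $\chi=1$ if $k=0$, and $\chi=0$ otherwise. Suppose that w.o.p., throughout the epoch,

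$$\Lambda_t\le\sigma\big(Bn+(\chi-3\eta)M-(1+10\eta)B^2r^2\big).\tag{8}$$

Then w.o.p. $Z\le(1+\eta)M$ throughout the epoch.

*Proof.* Work on the intersection of the w.o.p. events above and those supplied below by Lemma 1. Suppose that $Z_{t_1}>(1+\eta)M$, and let $t_0$ be the last earlier time with $Z\le M$. The bound on entries gives $t_1-t_0=\Omega(M)$.

Between $t_0$ and $t_1$, the following conditions hold:

- $M\le Z\le2M$;
- (8) and part 1 of Lemma 4;
- at least $(1-\eta)M$ pairs have a live current packet;
- there are at most $\eta M$ mutual couples.

We use them as the event $\mathcal G_t$ in Lemma 1. After each step below, we add its conclusion to $\mathcal G_t$. Let $\mathcal A$ be the set of sources with a live current packet, so that $|\mathcal A|\ge(1-\eta)M$. Put

$$L=\min\{\log n,\;(M^2/n)^{1/4}\}.$$

Then $L\to\infty$, $Lr=o(M)$ and $L^2r^2=o(n)$.

*Step 1: a rough bound on the number of copies.* Suppose $R_i\ge b\ge r$, and designate $b$ of these copies. By (7) and the count of related pairs, the mean number of them that are overwritten is at least $(1-o(1))\eta\gamma(1-\eta)Mb/B$. Source $i$ makes a new copy with probability at most $\eta\gamma n+\sigma H$. So the increment of $R_i$ is bounded by a variable with mean at most

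$$\sigma H+\eta\gamma n\Big(1-(1-o(1))\frac{(1-\eta)b}{Br}\Big).\tag{9}$$

For $b=\lceil Lr\rceil$, this is $-\Omega(L)$. By (2), we can take $J=\log^3n$ in Lemma 1. As $R=O(M)$ initially, after $O(M/L)$ slots we have $R\le2Lr$.

*Step 2: a rough bound on the number of holes.* Let $w_j=2$ if $j$ is busy and $w_j=1$ otherwise. Define

$$\Phi=\sum_jw_j\frac{h_j(h_j+1)}2,\qquad\text{so that}\quad H\le\Phi=O(n).$$

Let $f_j$ indicate that $j$ receives a copy from $\mathcal A$ by filling. Let $g_j$ count the live copies at $j$, at the start of the slot, that are discarded or whose packet is delivered. Let $e$ count entries, together with relay receptions of packets that are stale or are delivered in the same slot. Then

$$\Delta\Phi\le-\sum_jw_jh_jf_j+\Xi,\qquad\Xi=\sum_jw_j\Big(g_jh_j+g_j+\binom{g_j}2\Big)+Ce.\tag{10}$$

Put $\beta=\sigma(R+1+\eta r)=o(1)$. We have $\mathbb Eg_j\le B\beta$. Deliveries of different packets use disjoint meetings, so also $\mathbb E\binom{g_j}2\le B^2\beta^2$. Finally, $e=O(\log^4n)$ in mean and w.o.p. Hence

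$$\mathbb E\,\Xi\le(1+o(1))B\beta(n+2H),\qquad\Xi\le r\log^3n\quad\text{w.o.p.}\tag{11}$$

Let $\mathcal J$ be the set of nodes that have a hole and store no stale copy. Their holes are empty places. At most $R\log^4n$ nodes store stale copies. So if $\Phi\ge b=L^2r^2$, we can designate $\Theta(b)$ nodes of $\mathcal J$.

An unrelated pair in $\mathcal A\times\mathcal J$ carries a fill with probability $\Omega(\sigma)$, as one sees by requiring that the two nodes meet alone. Keep only the designated terms in the first sum of (10). Their total has mean $\Omega(\sigma Mb)=\Omega(L^2r)$, whereas $\mathbb E\,\Xi=O(Lr)$. Apply Lemma 1 with $\delta=\Theta(L^2r)$ and $J=r\log^4n$. After a further $O(M/L^2)$ slots,

$$H\le\Phi\le2L^2r^2=o(n).$$

*Step 3: a sharp bound on the number of copies.* Now $\sigma H=o(1)$. For $b=\lceil(1+2\eta)Br\rceil$, expression (9) is $-\Omega(1)$, because $(1-\eta)(1+2\eta)>1$. By Lemma 1, after a further $O(Lr)$ slots,

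$$R\le(1+3\eta)Br.$$

The three steps are complete at a time $t_2=t_0+o(M)<t_1$, and their conclusions hold until $t_1$. The bound on entries gives $Z_{t_2}\le M+o(M)$.

*Step 4: the backlog cannot grow.* Let $i\in\mathcal A$ and $j\in\mathcal J$ be unrelated. Given that they meet, with probability $1-o(1)$ their cell contains no edge of $\Gamma$ and no third node that is busy or has a hole. The only possible competing fill is then from $j$ to $i$, which requires $j$ to be busy. So $i$ fills a place of $j$ with probability at least $(1-\eta-o(1))\sigma/w_j$. Summing over unrelated pairs gives

$$\mathbb E\sum_jw_jh_jf_j\ge(1-2\eta)\sigma MH-O(\log^4n).$$

Also $\beta\le(1+4\eta+o(1))\sigma Br$. Thus the right side of (10) has mean at most

$$\sigma M\big((1+5\eta)B^2r^2-(1-2\eta)H\big).\tag{12}$$

A relay stores at most one packet per flow. The $Bn-H$ live copies therefore give at least $Bn-H-\eta M$ distinct edges of $\Gamma$ that can deliver a live packet. If $k=0$, the pairs with a live current packet give at least $(1-\eta)M$ more. Each of these edges delivers with probability $\sigma(1-O(r/n))$, by the contention bound. Hence

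$$\mathbb E\Delta Z\le\Lambda_t-\sigma\big(Bn-H+(\chi-2\eta)M-O(r)\big).\tag{13}$$

Consider $X=Z+\Phi/((1-2\eta)M)$. When (12) and (13) are combined, the terms in $H$ cancel. Using (8) and $(1+5\eta)/(1-2\eta)\le1+8\eta$, we find that $\Delta X$ is bounded by a variable with mean at most

$$-\eta\sigma(M+r^2)=-\Omega(n^{-1/3}).$$

By (2) and (11), this variable has absolute value at most $\log^5n$ w.o.p. Lemma 1 with $b=0$ gives

$$Z_{t_1}\le X_{t_2}+O(n^{1/3}\log^{12}n)\le M+o(M),$$

since $\Phi/M=O(r)=o(M)$. This contradicts the choice of $t_1$. ∎

### D. Direct and Residual Classes

**Lemma 5.** Suppose that the hypotheses of Proposition 1 hold and $k$ is bounded. If the mean length of each direct queue in the ideal system is always at most $\bar q$, then

$$\bar N\le(1+\eta)M+\frac n2\bar q+O(\log^2n).$$

*Proof.* Unclassified packets contribute $O(n\lambda\tau)=O(\log^2n)$. An epoch generates at most $nT$ packets, so failures of w.o.p. events contribute $o(1)$ outside the residual class. It remains to bound that class.

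Step 1 of Algorithm 1 does not depend on the residual backlog. Thus, apart from that backlog, epochs are i.i.d. A given pair has a residual service opportunity independently in each slot, with probability $\mu=\Theta(n^{-2})$. Call an epoch *good* for the pair if it offers at least $2n$ opportunities and leaves at most $n$ new residual packets. An epoch is good w.o.p.

Let $W_i$ be the excess over $n$ of the pair's residual backlog at the start of epoch $i$. Then

$$W_{i+1}\le(W_i-1)^++\zeta_i,$$

where $\zeta_i=0$ for a good epoch and $\zeta_i=2T+1$ otherwise. The variable $\zeta_i$ is independent of $W_i$. Squaring and summing shows that the long-run mean of $W_i$ is at most $\mathbb E\zeta^2/(1-2\mathbb E\zeta)=n^{-\omega(1)}$.

The other at most $n$ packets accumulate expected waiting time at most $n^2/\mu=O(n^4)$ during the epoch. Summed over pairs, the residual class contributes $O(n^5/T)+o(1)=o(1)$. ∎

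For $B\le x<B+\frac12$, define

$$s_0=1,\qquad s_j=(2xs_{j-1}-2B)^+,\qquad F(x)=\frac12\sum_{j\ge1}s_j.\tag{14}$$

With $s^*=2B/(2x-1)>1$, we have $s_j=(s^*-(s^*-1)(2x)^j)^+$, so the sum is finite. This is the invariant state of [10] for a centralized fraction $2B/(2B+1)$. We do not use the limit theorems of that paper.

**Lemma 6.** Suppose $x\ge B$. The parameters of P2HR can be chosen so that $\bar N\le nF(x_\infty)+o(n)$. If $x_\infty=B$, the same choice gives $\bar N\le n(x-B)+O(n^{2/3})$.

*Proof.* Take $M=n^{2/3}$ and $\eta=1/20$. The direct queues of different pairs are independent birth–death chains. The death probability is $\sigma$. The birth probability $u(q)$ equals $u=2\lambda(1-\lambda)(1-\sigma)$ for $q<k-1$, equals $\theta u$ for $q=k-1$, and is zero for $q=k$. Put $y=u/\sigma\to2x_\infty\ge2$.

Let $\hat s_j$ be the stationary probability that $q\ge j$. As $k-1+\theta$ increases, $\hat s_1$ runs continuously through $(0,1)$. We can therefore choose $k$ and $\theta$ so that

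$$\hat s_1=2(x-B)+6B^2n^{-1/3}.$$

The value of $k$ is bounded, since the limit of $\hat s_1$ is below one. Summing the balance equations gives

$$\hat s_j=\big(y\hat s_{j-1}-(y-\hat s_1)\big)^+,\qquad y-\hat s_1\to2B.$$

Hence $\frac12\sum_{j\ge1}\hat s_j\to F(x_\infty)$. If $x_\infty=B$, then $\hat s_2=0$ for large $n$.

Each chain is monotone and starts at zero, so it is always stochastically below its stationary law. Failed direct deliveries cause entries at total rate $O(1/n)$. Thus

$$\Lambda_t\le\sum_{\text{pairs}}\big(2\lambda-u(q)\big)+O(1/n).$$

The summands are independent, nondecreasing in $q$, and lie in $[0,2\lambda]$. Their sum has mean at most

$$\frac n2(2\lambda-\sigma\hat s_1)=\sigma(Bn-3B^2n^{2/3}).$$

By Hoeffding's inequality, the sum exceeds its mean by at most $\sigma\sqrt n\log n$ w.o.p. This proves (8). Apply Lemma 5 with $\bar q=\sum_{j\ge1}\hat s_j$. ∎

## IV. Delay Performance

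### A. The Minimum End-to-end Delay

The left side of (1) is strictly increasing for $N>0$ and takes every real value. Let $M^*$ be the unique positive root.

**Theorem 1.** In the model of Section II, the minimum delay $\mathbf D^*=\bar N^*/(n\lambda)$ over uncoded two-hop policies is given as follows.

**(a)** If $0<x_\infty<B$, then $\mathbf D^*=\Theta(\sqrt n)$, and

$$\bar N^*\ge(1-o(1))\sqrt{\frac{x^3n}{B(B-x)}}.$$

**(b)** If $x_\infty=B$, then $\bar N^*=(1+o(1))M^*$. In particular, at $x=B$,

$$\mathbf D^*=(1+o(1))\frac{n^{2/3}}{\kappa B^{1/3}}.$$

**(c)** If $B<x_\infty<B+\frac12$, then $\bar N^*=(1+o(1))\,nF(x_\infty)$.

All the upper bounds are attained by P2HR with suitable parameters.

*Proof.* (a) The lower bound follows from Lemma 3, applied along any subsequence on which $\bar N=O(\sqrt n)$.

For the upper bound, take $k=0$ and $\eta=1/20$, so that $\Lambda_t\le\sigma nx$. Every sequence $M\le n^{0.7}$ with $M/\sqrt n\to\infty$ satisfies (8). Lemma 5 then gives $\bar N\le2M$ for large $n$. Let $N_0$ be the infimum of $\bar N$ over choices of $M$. If $N_0/\sqrt n\to\infty$ along a subsequence, the choice $M=\min(N_0/3,n^{0.7})$ would give $\bar N<N_0$. Hence $N_0=O(\sqrt n)$.

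(b) Equation (1) and $x\to B$ imply that $M^*=o(n)$ and $M^*/\sqrt n\to\infty$. If $\bar N\le(1-\varepsilon)M^*$ along a subsequence, then

$$\bar N^2\big(\bar N+n(B-x)\big)\le(1-\varepsilon)^2B^2n^2.$$

This contradicts Lemma 3 and proves the lower bound.

For the upper bound, first consider those $n$ for which $M^*\le n^{0.7}$. Take $k=0$ and $M=(1+5\eta)M^*$. Since $(1-3\eta)(1+5\eta)\ge1$ and $(1+5\eta)^2\ge1+10\eta$,

$$nx=Bn+M^*-\frac{B^2n^2}{(M^*)^2}\le Bn+(1-3\eta)M-(1+10\eta)B^2r^2.$$

So (8) holds, and Lemma 5 gives $\bar N\le((1+\eta)(1+5\eta)+o(1))M^*$. Now let $\eta$ tend to zero sufficiently slowly.

For those $n$ with $M^*>n^{0.7}$, equation (1) gives $n(x-B)=(1-o(1))M^*$. Lemma 6 then gives $\bar N\le(1+o(1))M^*$.

(c) By Lemma 2 and induction, $\langle S_j\rangle\ge(s_j-o(1))n/2$ for each fixed $j$, with $s_j$ evaluated at $x_\infty$. Only finitely many $s_j$ are positive, and $N=\sum_{j\ge1}S_j$. This proves the lower bound. Lemma 6 gives the upper bound. ∎

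Lemma 2 does not use the restriction to two hops. Part (c) therefore also gives the optimum among uncoded policies with any number of hops. If $\rho=x/(B+\frac12)$, the closed form after (14) shows that

$$F(x)=\frac12\log_{2B+1}\frac1{1-\rho}+O(1)\qquad(\rho\uparrow1).$$

Here the limit $n\to\infty$ is taken first.

### B. Comparison with H2HR

The capacity of H2HR is $p_{sd}+p_{sr}B/(n-2+B)$ [3, Lemma 2]. For $\nu=1$, the transmission probabilities of [2] satisfy

$$p_{sd}\sim\frac\sigma2,\qquad p_{sr}\sim\frac K{2n}\big(1-e^{-d}-de^{-d}\big).$$

In units of $\sigma$, this capacity tends to

$$x_{\rm H}=\frac12+B\,\frac{1-e^{-d}-de^{-d}}{2d^2}<\frac12+\frac B4<B.$$

Under any single-copy policy, each packet is delivered in a slot with probability at most $\sigma$. Hence $n\lambda\le\sigma\bar N$, or $\mathbf D\ge1/\sigma=\Theta(n)$. Theorem 1(a) now gives the following.

**Corollary 1.** In the model of Section II, for every fixed $0<x<x_{\rm H}$, the delay of H2HR is $\Omega(\sqrt n)$ times the minimum. P2HR attains the minimum order with the same buffers and the same two-hop restriction.

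## V. Numerical Results

The values below are evaluations of the limiting formulas, not simulations.

The transition occupies a window of width $n^{-1/3}$ around $x=B$. If $x=B+z(B^2/n)^{1/3}$ with $z$ fixed, then $\bar N^*\sim y(Bn)^{2/3}$, where $y^2(y-z)=1$.

| $z$ | $-4$ | $-1$ | $0$ | $1$ | $4$ |
|---|---|---|---|---|---|
| $y$ | 0.473 | 0.755 | 1 | 1.466 | 4.061 |

Next take $B=8$ and $d=100/64$, as in the experiments of [2]. Then $x_{\rm H}\approx1.26$, whereas delay of order $\sqrt n$ is attainable for every fixed $0<x<8$. Above the transition, $\sigma\mathbf D^*\to F(x)/x$.

| $x$ | 8.1 | 8.4 | 8.49 | 8.499 | 8.4999 |
|---|---|---|---|---|---|
| $\lim\sigma\mathbf D^*$ | 0.012 | 0.048 | 0.095 | 0.138 | 0.173 |

For comparison, every single-copy policy has $\sigma\mathbf D\ge1$ at every load.

## VI. Conclusion

For uncoded two-hop relaying with fixed relay buffers, in the paired-traffic i.i.d. model with single-cell range, the minimum delay passes from order $\sqrt n$ through order $n^{2/3}$ to order $n$ as the load crosses $x=B$. At and above the transition, local handshakes and flooded notices achieve the same leading constant as a controller that sees the whole network.

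Below the transition we have determined the order but not the constant. Larger transmission ranges, growing buffers and coding are not covered. The parameters of P2HR were chosen for the asymptotic proof, and we make no claim about its performance in small networks.
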